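# Quality Bounds for Inverse JKO: One Gradient Step Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

The iJKOnet method of Persiianov et al. (2025) learns the potential that drives a population from snapshots of that population. Its main theorem bounds the error in the gradient of the potential by the optimality gap of a max-min loss. We give a short proof in which the gap is written as the average suboptimality of a particle, and each particle then takes one gradient step. The proof uses no Brenier theorem, convex conjugates or duality. It gives the sharp constant and does not need the learned potential to be convex. We also settle the role of the boundary. The original argument implicitly uses unconstrained maps, and the bound can fail for maps confined to a compact domain. It holds there, with the same constant, under the no-flux condition.

## 1 Introduction

In applications such as single-cell biology, one observes how a population is distributed at several times but cannot follow its members. A common model takes each snapshot to be a Jordan–Kinderlehrer–Otto (JKO) step from the previous one (Jordan et al., 1998). The task is then to learn the energy behind these steps (Bunne et al., 2022; Terpin et al., 2024).

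Persiianov et al. (2025) treat this task as inverse optimization. Their Theorem 3.1 states that a potential with nearly optimal loss has nearly the correct gradient. Their proof first identifies an optimal map, using Brenier's theorem and strict convexity of the squared Wasserstein distance. It then passes to Fenchel conjugates, inverts the map, rewrites the gap as a Bregman divergence, and applies the duality between smoothness and strong convexity. All of these steps can be avoided.

**Contributions.**

1. **Proof:** We derive the quality bound (§3.3) from an exchange argument and one gradient step. The whole proof is Appendix A.1. The only fact it takes from transport theory is that an optimal coupling exists.
2. **Boundary:** We show that the statement is false if maps are confined to a compact domain with no further condition. For such maps we prove it under the no-flux condition, and in general with an explicit correction term (§3.4).

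**Notation.** The set $\mathcal X\subseteq\mathbb R^D$ is closed and convex, with nonempty interior. It need not be bounded. We write $\mathcal P_2(\mathcal X)$ for the probability measures on $\mathcal X$ with finite second moment. The time step is $\tau>0$. The modified version of a potential $U$ is $U_q=\tau U+\frac12\|\cdot\|^2$. A function is *$L$-smooth* on a set if it is continuously differentiable there with $L$-Lipschitz gradient.

## 2 Background

**Optimal Transport.** For $\mu,\nu\in\mathcal P_2(\mathcal X)$, the quantity $W_2^2(\mu,\nu)$ is the least value of $\mathbb E\|x-y\|^2$ over random pairs with $x\sim\mu$ and $y\sim\nu$. This value is attained (Villani, 2009, Theorem 4.1), and a pair attaining it is an *optimal coupling*.

**The JKO Scheme.** A measure $\rho_1$ is a JKO step from $\rho_0$ for the potential $V^*$ if

$$
\rho_1\in\operatorname*{arg\,min}_{\rho\in\mathcal P_2(\mathcal X)}\Big\{\int V^*\,d\rho+\frac1{2\tau}W_2^2(\rho_0,\rho)\Big\}.\tag{1}
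$$

For compact $\mathcal X$ and continuous $V^*$, a minimizer among absolutely continuous measures also satisfies (1). Indeed, such measures are $W_2$-dense and the objective is $W_2$-continuous.

**The Inverse JKO Loss.** For a potential $U$ and a map $T$, the iJKOnet loss is

$$
\mathcal L(U,T)=\int\Big[U(T(x))+\frac{\|T(x)-x\|^2}{2\tau}\Big]d\rho_0(x)-\int U\,d\rho_1.\tag{2}
$$

It is minimized in $T$ and maximized in $U$.

## 3 Quality Bounds

We fix the setting (§3.1), explain the argument (§3.2) and state the theorem (§3.3). We then turn to the boundary (§3.4).

### 3.1 Problem statement

Let $\rho_0,\rho_1\in\mathcal P_2(\mathcal X)$ satisfy (1), with $\rho_1(\partial\mathcal X)=0$. The last condition holds whenever $\rho_1$ is absolutely continuous, as in the original setting. Like the original theorem, we treat one time step. For several steps the bounds can be summed.

Maps take values in a set $\mathcal Z$. We call them **free** if $\mathcal Z=\mathbb R^D$ and **confined** if $\mathcal Z=\mathcal X$. The true potential $V^*$ and the candidate $V$ are continuous on $\mathcal Z$, $\rho_1$-integrable, and differentiable $\rho_1$-almost everywhere.

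As in the original theorem, the inner problem is solved exactly. That is, for $U\in\{V,V^*\}$, the map $T_U$ minimizes $\mathcal L(U,\cdot)$ over the Borel maps $\mathcal X\to\mathcal Z$ for which the terms of (2) are integrable. We want to compare the gap and the gradient error,

$$
\varepsilon(V)=\mathcal L(V^*,T_{V^*})-\mathcal L(V,T_V),\qquad e=\nabla V-\nabla V^*.
$$

The choice of $\mathcal Z$ matters. Persiianov et al. write $T:\mathcal X\to\mathcal X$, but their proof uses the fact that a smooth convex function has a strongly convex conjugate. That fact concerns functions and conjugates on all of $\mathbb R^D$. The theorem their argument establishes is therefore the one for free maps, which we take first.

### 3.2 Methodology

A particle that starts at $x$ and moves to $z$ pays

$$
f_U(z)=U(z)+\frac{\|z-x\|^2}{2\tau}=\frac1\tau\Big(U_q(z)-\langle x,z\rangle+\frac{\|x\|^2}2\Big).\tag{3}
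$$

Its true destination $y$ minimizes $f_{V^*}$, since otherwise we could reroute it and improve (1). The gradient of $f_V$ at $y$ is thus exactly $e(y)$. One gradient step from $y$ then lowers $f_V$ by a fixed multiple of $\|e(y)\|^2$, and the average saving cannot exceed $\varepsilon(V)$.

### 3.3 Main theorem

**Theorem 3.1** (Quality bound). *Let the maps be free, let $V_q^*$ be convex, and let $V_q$ be $\frac1\beta$-smooth on $\mathbb R^D$. Then*

$$
\int_{\mathcal X}\|\nabla V^*(y)-\nabla V(y)\|^2\,d\rho_1(y)\le\frac{2}{\beta\tau}\,\varepsilon(V).\tag{4}
$$

*If $\mathcal X=\mathbb R^D$, convexity of $V_q^*$ is not needed.*

The proof is in Appendix A.1. The constant is the one produced by the original argument, and it is sharp: equality holds whenever $V_q(z)-\|z\|^2/(2\beta)$ is affine. We do not assume convexity of $V_q$, strict convexity or smoothness of $V_q^*$, or a density for $\rho_0$.

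### 3.4 Boundary aspects

A vector $n$ is an *outward normal* at $p\in\partial\mathcal X$ if $\langle n,z-p\rangle\le0$ for all $z\in\mathcal X$.

**Theorem 3.2** (Confined maps). *Let the maps be confined, and let $V_q$ be $\frac1\beta$-smooth on $\mathcal X$.*

*(a) With no further assumption,*

$$
\int\|e\|^2d\rho_1\le\frac2{\beta\tau}\,\varepsilon(V)+\frac1{(\beta\tau)^2}\int\operatorname{dist}^2\big(y-\beta\tau e(y),\mathcal X\big)\,d\rho_1(y).\tag{5}
$$

*(b) If $\langle\nabla V(p),n\rangle\ge0$ for every outward normal $n$ at every $p\in\partial\mathcal X$, then (4) holds.*

*(c) In general there is no constant $C(\tau,\beta)$ with $\int\|e\|^2d\rho_1\le C\varepsilon(V)$. This is so even if $\mathcal X$ is compact, both measures have densities, and both modified potentials are strictly convex and $\frac1\beta$-smooth.*

Part (b) covers the no-flux condition $\nabla V\cdot n=0$, which Persiianov et al. (2025, §2) state when introducing the dynamics. Part (c) shows that the literal compact-domain reading of their theorem needs some additional condition. The proof is in Appendix A.2.

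## 4 Related Works

### 4.1 Stability of the semi-dual problem

After conjugation, (4) becomes a stability estimate for the semi-dual transport functional. Such estimates appear in Hütter and Rigollet (2021, Proposition 10) and Makkuva et al. (2020, Theorem 3.6). Muzellec et al. (2021) and Vacher and Vialard (2021, Lemma 1) give the form with the same constant as (4). Divol et al. (2022, Proposition 1) already allow nonconvex candidates. Drori (2018) shows that inequalities for smooth convex functions on the whole space can fail on convex subsets.

### 4.2 JKO steps for potential energies

It is classical that a JKO step for a potential acts on each particle by a proximal map; see Ambrosio et al. (2008), Bernton (2018, §3.1) and, recently, Kwon et al. (2026, Lemma 7). Andrade et al. (2025) study gap losses for entropic JKO steps.

**JKOnet\*** (Terpin et al., 2024, Proposition 3.1) is built on the optimality condition $\nabla V^*(y)+(y-x)/\tau=0$. We rederive this condition in Lemma A.1. It shows that the left side of (4) equals the population JKOnet\* loss of $V$.

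**iJKOnet** (Persiianov et al., 2025) is the source of the loss and the theorem. The shortest route to that theorem that we can assemble from earlier work has four parts:

1. Characterize the JKO step.
2. Convert the loss into a semi-dual functional.
3. Identify $V_q^*$ as a Brenier potential from $\rho_1$ to $\rho_0$.
4. Prove one of the stability estimates of §4.1.

**Our proof** omits the second and third parts and reduces the fourth to one substitution in Taylor's inequality. A single exchange argument handles both the JKO step and the inner minimization.

Both ingredients are standard. The exchange argument is an elementary case of interchanging minimization and integration (Rockafellar and Wets, 1998, Theorem 14.60). Bounding a gradient by the gain from one step is a textbook device (Nesterov, 2004, proof of Theorem 2.1.5). It is the primal counterpart of conjugating a quadratic upper bound, as Hütter and Rigollet do. Theorem 3.2(b) also uses an invariance argument of the kind due to Nagumo (1942). We prove everything we use from these sources.

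## 5 Discussion

**Contributions.** The iJKOnet quality bound is the guarantee for one step of gradient descent, averaged over particles. This accounts for its constant and for why the candidate need not be convex. It also explains the boundary effect, since a boundary can block the step.

**Limitations.** Like the original theorem, our results concern potential energies, exact inner minimization and population losses. Interaction and entropy terms couple the particles, so the exchange argument does not apply to them as it stands.

## A Proofs

Let $(x,y)$ be an optimal coupling of $\rho_0$ and $\rho_1$, and let $f_U$ be the random function (3). Put $s=\beta\tau$ and $g=e(y)$.

### A.1 The quality bound

**Lemma A.1** (The gap is an average over particles). *Suppose that $\mathcal Z=\mathcal X$ or that $V_q^*$ is convex. Then*

$$
\nabla f_V(y)=g\quad\text{a.s.},\qquad\varepsilon(V)=\mathbb E\Big[f_V(y)-\min_{\mathcal Z}f_V\Big].
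$$

*Proof.* Fix $p\in\mathcal X$. Let $y'=p$ on the event $\{f_{V^*}(p)<f_{V^*}(y)\}$, and $y'=y$ otherwise. The objective in (1) equals $\mathbb Ef_{V^*}(y)$ at $\rho_1$ and is at most $\mathbb Ef_{V^*}(y')$ at the law of $y'$. Since $\rho_1$ is a minimizer, the event is null.

Likewise, for $U\in\{V,V^*\}$ and $p\in\mathcal Z$, the event $\{f_U(p)<f_U(T_U(x))\}$ is null. It depends only on $x$, so otherwise resetting $T_U$ to $p$ on it would lower (2).

Let $p$ range over countable dense subsets. By continuity, almost surely $y$ minimizes $f_{V^*}$ on $\mathcal X$, and $T_U(x)$ minimizes $f_U$ on $\mathcal Z$.

Almost surely $y$ is interior to $\mathcal X$, so $\nabla f_{V^*}(y)=0$. The first claim follows because $f_V-f_{V^*}=V-V^*$. Moreover, $y$ minimizes $f_{V^*}$ on $\mathcal Z$, since either $\mathcal Z=\mathcal X$ or $f_{V^*}$ is convex by (3). Hence

$$
\begin{aligned}
\mathcal L(V^*,T_{V^*})&=\mathbb E\big[f_{V^*}(y)-V^*(y)\big]=\mathbb E\big[f_V(y)-V(y)\big],\\
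\mathcal L(V,T_V)&=\mathbb E\big[\min\nolimits_{\mathcal Z}f_V-V(y)\big].
\end{aligned}
$$

Subtracting gives the second claim. ∎

*Proof of Theorem 3.1.* By (3), $\nabla f_V$ is $\frac1s$-Lipschitz. Integrating it along the segment from $y$ to $z\in\mathcal Z$ gives

$$
f_V(z)\le f_V(y)+\langle g,z-y\rangle+\frac{\|z-y\|^2}{2s}.\tag{6}
$$

The choice $z=y-sg$ yields

$$
f_V(y)-\min_{\mathcal Z}f_V\ge\frac s2\|g\|^2.\tag{7}
$$

Taking expectations and applying Lemma A.1 proves (4). ∎

If $V_q-\|\cdot\|^2/(2\beta)$ is affine, then (6) is an identity and $y-sg$ minimizes its right side. So (4) is an equality in that case.

### A.2 Confined maps

*Proof of Theorem 3.2.* Here $\mathcal Z=\mathcal X$. Lemma A.1 applies, and (6) holds for $z\in\mathcal X$ because $\mathcal X$ is convex. Let $P$ be the Euclidean projection onto $\mathcal X$.

**(a)** The right side of (6) equals

$$
f_V(y)-\frac s2\|g\|^2+\frac1{2s}\|z-(y-sg)\|^2 .
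$$

Choosing $z=P(y-sg)$ gives

$$
\|g\|^2\le\frac2s\Big(f_V(y)-\min_{\mathcal X}f_V\Big)+\frac1{s^2}\operatorname{dist}^2(y-sg,\mathcal X).
$$

Taking expectations proves (5).

**(b)** We prove (7) by following the gradient flow in place of the gradient step. For an outward normal $n$ at $p\in\partial\mathcal X$, the hypothesis and $x\in\mathcal X$ give

$$
\langle\nabla f_V(p),n\rangle=\langle\nabla V(p),n\rangle+\tfrac1\tau\langle p-x,n\rangle\ge0.
$$

The equation $\dot z=-\nabla f_V(Pz)$ with $z(0)=y$ has a globally Lipschitz right side, so it has a solution for all $t\ge0$. The vector $z-Pz$ is either zero or an outward normal at $Pz$. Therefore

$$
\frac d{dt}\,\frac12\operatorname{dist}^2(z,\mathcal X)=-\langle z-Pz,\nabla f_V(Pz)\rangle\le0,
$$

and the solution stays in $\mathcal X$.

Since $\nabla f_V$ is $\frac1s$-Lipschitz, the speed $v(t)=\|\nabla f_V(z(t))\|$ is locally Lipschitz, with $\dot v\ge-v/s$ almost everywhere. Thus $v(t)\ge\|g\|\exp(-t/s)$. As $\frac d{dt}f_V(z(t))=-v(t)^2$, we obtain

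$$
f_V(y)-\min_{\mathcal X}f_V\ge\int_0^\infty v(t)^2\,dt\ge\frac s2\|g\|^2.
$$

This is (7), and Lemma A.1 gives (4).

**(c)** Let $\mathcal X=[0,1]$ and $\tau=\beta=1$, and let $\rho_0=\rho_1$ be uniform. Take $V^*=0$ and $V(z)=az$ with $a\ge1$. Then (1) holds, and both modified potentials have second derivative $1$.

Clearly $T_{V^*}=\mathrm{id}$ and $\mathcal L(V^*,T_{V^*})=0$. Since $f_V'(z)=a+z-x\ge0$ on $[0,1]$, we have $T_V=0$ and $\mathcal L(V,T_V)=\frac16-\frac a2$. Hence

$$
\int\|e\|^2d\rho_1=a^2,\qquad\varepsilon(V)=\frac a2-\frac16,
$$

and their ratio is unbounded as $a\to\infty$. ∎

In this example the correction term in (5) equals $a^2-a+\frac13$, so (5) is an equality. The conjugate of $V_q$ taken over $[0,1]$ vanishes on $(-\infty,a]$ and so is not strongly convex. This is the step at which the original argument needs free maps.
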